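# Adaptive Disturbance Attenuation for Constrained Linear Systems With Loss Quadratic in the Data Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much $\mathcal H_\infty$ performance a constrained linear system must give up when its model is known only through noisy data. We assume that the state is measured, the performance output weights all states and inputs, the data confine the system matrices to a ball of small radius $r$, and the constraints are enforced through a compact convex robustly invariant set. We construct one controller that satisfies the constraints under persistent bounded disturbances and comes within $O(r^2)$ of the optimal $\ell_2$-gain on every time window. The guarantee carries an additive offset that is logarithmic in $1/r$ and independent of the window. The optimum is over all causal nonlinear controllers that use the same invariant set and know both the true system and a bound on the disturbance in that window. This bound needs no forecast and may lie anywhere in a fixed range bounded away from zero and from the design limit. Scalar examples show that the order $r^2$ cannot be improved in general, and that guarantees without an offset can be forced to lose order $r$.

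## 1. Introduction

Under hard constraints, the best achievable disturbance attenuation depends on the size of the disturbance, because a feedback that is optimal for small signals may saturate for large ones. Moving-horizon $\mathcal H_\infty$ control [2] responds by adjusting its attenuation level online. Li, Kolmanovsky, and Chen [1] used the matrix S-lemma of [3] to carry this idea to systems known only through noisy data. Their controller certifies a common level for all models consistent with the data, and it relies on a forecast of the remaining disturbance energy. Persistent set-bounded disturbances are left open in [1].

Behind that work lies a basic question. How close can a data-driven controller come to the best constrained controller designed for the *true* system and the *actual* disturbance amplitude? If the data determine the system to within $r$, a perturbation argument suggests a loss of order $r$. We show that online adaptation reduces the loss to order $r^2$, at the price of a bounded additive term in the dissipation inequality.

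We briefly review related results. For known systems, constrained $\mathcal H_\infty$ control has been treated by dynamic programming [4] and by convex optimization over affine policies [5]. Adaptive and data-driven predictive controllers [6], [7] guarantee constraint satisfaction and stability, but do not compare their $\ell_2$-gain with the optimal one. Minimax adaptive control [8]–[10] bounds the $\ell_2$-gain by a single number over a model set, without hard constraints, and [11] finds the exact minimax peak for a scalar system.

Quadratic dependence on the model error is known for stochastic linear quadratic control [12]. The closest results to ours are [13] and especially [14]. In [14], for adversarial disturbances, the model error contributes roughly $r^2T$, up to logarithmic factors, to the $T$-step regret against linear policies. That bound does not cover hard constraints or nonlinear competitors. It also gives no $\ell_2$-gain, because it grows with time even when the disturbance energy does not. Hard constraints are included in [15], for known systems and linear competitors, with regret of order $\sqrt T$ up to logarithmic factors.

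Under the assumptions of Section 2, and for small $r$, the contributions of this paper are:

1. We construct a controller that enforces the constraints under persistent disturbances and attains the optimal constrained level $\gamma^{-2}$ of the true system up to $O(r^2)$. The optimum is over all causal controllers confined to the same safe set. The guarantee holds on all time windows and for all amplitudes in a prescribed interior range simultaneously, with an offset of order $n(n+m)\ln(1/r)$ for $n$ states and $m$ inputs.
2. If the disturbance stays a specified $O(r)$ distance below the amplitude used in the comparison, the loss is at most $(1+\varepsilon)r^2$ for any prescribed $\varepsilon>0$. In a family of scalar examples, every safe controller loses at least $r^2$, so the coefficient is sharp.
3. In a second example, every guarantee without an offset loses order $r$, and a loss of $O(r^2)$ requires an offset bounded away from zero.

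The controller writes the measured state as a convex combination of the states of simulated closed loops, as in interpolation-based predictive control [16]. It updates the coefficients by exponential weighting [17] with a sharing step [18]. Using the curvature of a quadratic cost to absorb model error goes back to [13], [14]. Here we show that a single quantity, the disagreement among the simulated loops, pays both for the model error and for the motion of the weights, for nonlinear constrained policies.

Section 2 states the problem. Section 3 establishes a robustness property of the optimal controllers for a known model. Section 4 presents the adaptive controller and its guarantees. Section 5 gives the examples that yield the lower bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $(x,u)$ for a stacked vector, and $(a)_+=\max\{a,0\}$. A controller is any deterministic rule that computes $u(t)$ from $x(0),\dots,x(t)$.

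## 2. Problem Statement and Preliminaries

Consider the system

$$
x(t+1)=\Theta_{\rm o}z(t)+w(t),\qquad y(t)=Hz(t),\qquad z(t)=(x(t),u(t)), \tag{1}
$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, unmeasured disturbance $w\in\mathbb R^n$, and performance output $y$. The matrix $H$ is known and $\Theta_{\rm o}=[A_{\rm o}\ B_{\rm o}]$ is unknown. The constraints are $z(t)\in\mathcal C$ for a given set $\mathcal C$.

**Assumption 1.** The matrix $\Theta_{\rm o}$ belongs to a known compact set $\Sigma$, and there are $\Theta_{\rm c}$ and $r>0$ such that

$$
\|\Theta-\Theta_{\rm c}\|\le r\quad\text{for all }\Theta\in\Sigma. \tag{2}
$$

For instance, let the data satisfy $X^+=\Theta_{\rm o}Z+W$, where $Z$ has full row rank and $WW^\top\preceq\Phi$. This is a noise model of the type used in [1], [3]. Let $\Sigma$ be the set of consistent models and $\Theta_{\rm c}$ the least-squares estimate. The least-squares residual is orthogonal to the rows of $Z$, so $(\Theta-\Theta_{\rm c})ZZ^\top(\Theta-\Theta_{\rm c})^\top\preceq\Phi$ on $\Sigma$. Hence (2) holds with $r^2=\lambda_{\max}(\Phi)/\lambda_{\min}(ZZ^\top)$, the noise-to-signal energy ratio of the data.

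**Assumption 2.** $\|Hz\|\ge\|z\|$ for all $z$.

After rescaling $y$, this says that $H$ has full column rank. Remark 4 shows that the assumption cannot be dropped.

Fix a design limit $\bar\delta>0$ on the disturbance amplitude. We call a compact convex set $\mathcal Z\subseteq\mathcal C$ *safe* if its projection $\mathcal X$ onto the state space satisfies

$$
\Theta z+w\in\mathcal X\quad\text{for all }z\in\mathcal Z,\ \Theta\in\Sigma,\ \|w\|\le\bar\delta. \tag{3}
$$

Given a safe set, a model $\Theta\in\Sigma$, and an amplitude $\delta\in(0,\bar\delta]$, let $\gamma^\star(\Theta,\delta)$ be the infimum of all $\gamma$ for which some controller, applied to $\Theta$ from $x(0)=0$, achieves

$$
z(T)\in\mathcal Z,\qquad \sum_{t=0}^T\|y(t)\|^2\le\gamma^2\sum_{t=0}^T\|w(t)\|^2 \tag{4}
$$

for all $T$ and all disturbances bounded by $\delta$. This controller may be nonlinear, have unlimited memory, and depend on $\Theta$ and $\delta$. We write $\eta^\star=(\gamma^\star)^{-2}$, which corresponds to the objective maximized in [1].

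**Assumption 3.** A safe set $\mathcal Z$ is given, and $\gamma^\star(\Theta,\bar\delta)\le\gamma_0<\infty$ for all $\Theta\in\Sigma$.

Put
$$
D=\max_{z\in\mathcal Z}\|Hz\|,\qquad \bar a=\max_{\Theta\in\Sigma}\|\Theta\|.
$$
All points of $\mathcal Z$ and $\mathcal X$ have norm at most $D$. Taking $w=0$ in (4) forces $z(0)=0$. Therefore $0\in\mathcal Z$, and $\bar\delta\le D$ by (3). It also follows that $x(1)=w(0)$, so $1\le\gamma^\star(\Theta,\delta)\le\gamma_0$.

**Remark 1.** Under Assumption 2, the design of [1] supplies Assumption 3. It yields a gain $K$ and a function $V(x)=x^\top Px$, with $0\prec P\prec\gamma_0^2I$, such that
$$
V(x^+)-V(x)\le\gamma_0^2\|w\|^2-\|y\|^2
$$
for all models in $\Sigma$. The constraints hold on a level set $\{V\le c_0\}$. Since $\|y\|^2\ge V(x)/\gamma_0^2$, the set $\{(x,Kx):V(x)\le c_0\}$ is safe for $\bar\delta=\sqrt{c_0}/\gamma_0^2$. Every safe set containing it satisfies Assumption 3.

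If $\mathcal C$ is compact and convex, one can use the largest safe set, obtained by the usual backward recursion [19]. Every controller that enforces the constraints for all *sequences* of models in $\Sigma$ and all disturbances bounded by $\bar\delta$ stays in that set. Our benchmark then includes all such controllers. It does not include controllers that leave $\mathcal Z$.

## 3. Constrained $\mathcal H_\infty$ Control With a Known Model

The definition of $\gamma^\star$ concerns only the zero initial state and disturbances bounded by $\delta$. The adaptive scheme needs policies that also tolerate other initial states and slightly larger disturbances. Fix a margin $\mu\in(0,\bar\delta/2]$ and let

$$
\beta=D^2\Big(1+\frac D\mu\Big),\qquad L=\frac\beta\mu. \tag{5}
$$

The point of the next lemma is that these constants remain valid as $\gamma$ approaches the optimum.

**Lemma 1.** Suppose Assumptions 1–3 hold, $\Theta\in\Sigma$, $0<\delta\le\bar\delta-\mu$, and $\gamma>\gamma^\star(\Theta,\delta)$. Then there are a convex function $V:\mathcal X\to[0,\beta]$ and a policy $k:\mathcal X\to\mathbb R^m$ such that, for every $x\in\mathcal X$, the pair $z=(x,k(x))$ belongs to $\mathcal Z$ and

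$$
\|Hz\|^2+V(\Theta z+w)-V(x)\le\gamma^2\|w\|^2+L(\|w\|-\delta)_+ \tag{6}
$$

for all $\|w\|\le\delta+\mu$.

**Proof.** Define the finite-horizon min–max costs by $V_0=0$ and

$$
\begin{aligned}
Q_j(z)&=\|Hz\|^2+\max_{\|w\|\le\delta}\big\{V_j(\Theta z+w)-\gamma^2\|w\|^2\big\},\\
V_{j+1}(x)&=\min_{u:\,(x,u)\in\mathcal Z}Q_j(x,u).
\end{aligned} \tag{7}
$$

By induction, $V_j$ and $Q_j$ are bounded, convex, nonnegative, and nondecreasing in $j$. By (3), each point $\Theta z+w$ in (7) is the center of a ball of radius $\mu$ contained in $\mathcal X$. A finite convex function is continuous on the interior of its domain. Hence $Q_j$ is continuous and the extrema in (7) are attained.

Take a controller satisfying (4). Against it, at each time $t<j$, choose the disturbance that attains the maximum in $Q_{j-1-t}(z(t))$. This gives
$$
V_j(0)\le\sum_{t<j}\big(\|y(t)\|^2-\gamma^2\|w(t)\|^2\big)\le0 .
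$$
Thus $V_j(0)=0$ for all $j$. Since $Q_j(z)\ge\|Hz\|^2$, the minimum defining $V_{j+1}(0)$ is attained at $z=0$. Consequently, $V_j(w)\le\gamma^2\|w\|^2$ for $\|w\|\le\delta$.

Next, let $M_j=\sup_{\mathcal X}V_j$ and $\theta=D/(D+\mu)$. For $z\in\mathcal Z$ and $\|w\|\le\delta$,
$$
\Theta z+w=\theta\Big(\Theta z+w+\frac\mu D\,\Theta z\Big)+(1-\theta)w .
$$
Because $\Theta z\in\mathcal X$, we have $\|\Theta z\|\le D$, and the point in parentheses belongs to $\mathcal X$ by (3). Convexity gives $V_j(\Theta z+w)\le\theta M_j+\gamma^2\|w\|^2$. Therefore $M_{j+1}\le D^2+\theta M_j$, and $M_j\le D^2/(1-\theta)=\beta$.

Let $V=\lim_jV_j$. For each $x$, let $k(x)$ be a limit point of minimizers $u_j$ in (7). For $l\le j$,
$$
Q_l(x,u_j)\le Q_j(x,u_j)=V_{j+1}(x)\le V(x).
$$
By continuity, $Q_l(x,k(x))\le V(x)$. Letting $l\to\infty$ proves (6) for $\|w\|\le\delta$.

Finally, let $\delta<\|w\|\le\delta+\mu$ and $\hat w=w/\|w\|$. The point $\Theta z+w$ is a convex combination of $\Theta z+\delta\hat w$ and $\Theta z+(\delta+\mu)\hat w\in\mathcal X$, with weight $(\|w\|-\delta)/\mu$ on the latter. Hence
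$$
V(\Theta z+w)\le V(\Theta z+\delta\hat w)+L(\|w\|-\delta),
$$
and (6) follows from the case already proved. $\blacksquare$

## 4. Adaptive Control

We first build a finite bank of policies. Let $\rho=r^3$. Partition $\Sigma\times[\mu,\bar\delta-\mu]$ into $N$ nonempty cells, such that within each cell the models differ by at most $\rho$ in norm and the amplitudes differ by at most $\rho$. By (2) and the standard volume bound for coverings, we can take

$$
N\le(1+4r/\rho)^{n(n+m)}(1+D/\rho). \tag{8}
$$

In cell $i$, choose a point $(\Theta_i,\delta_i)$ at which $\gamma^\star$ is nearly smallest, and a number $\gamma_i>\gamma^\star(\Theta_i,\delta_i)$, so that

$$
\gamma_i^2\le\gamma^\star(\Theta,\delta)^2+\rho\quad\text{for all }(\Theta,\delta)\text{ in cell }i. \tag{9}
$$

Let $(V_i,k_i)$ be given by Lemma 1 for $(\Theta_i,\delta_i,\gamma_i)$.

The controller stores a weight $\lambda_i$ and a virtual state $x_i$ for each cell. Initially, $\lambda_i=1/N$ and $x_i=x(0)$. Given a learning rate $\alpha>0$, it performs the following steps at each time, where a superscript $+$ marks the next value.

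1. Compute $z_i=(x_i,k_i(x_i))$ and $y_i=Hz_i$, and apply
$$
u=\sum_i\lambda_ik_i(x_i). \tag{10}
$$

2. With $y=H(x,u)$ and $\sigma=\alpha\rho\|y\|^2$, update the weights:
$$
\tilde\lambda_i=\frac{\lambda_i\exp(-\alpha\|y_i\|^2)}{\sum_j\lambda_j\exp(-\alpha\|y_j\|^2)},\qquad
\lambda_i^+=(1-\sigma)\tilde\lambda_i+\frac\sigma N. \tag{11}
$$

3. Measure $x^+$ and update the virtual states:
$$
x_i^+=x^++p_i+e,\qquad p_i=\Theta_i(z_i-z),\qquad e=-\sum_j\lambda_j^+p_j. \tag{12}
$$
If any $x_i^+$ lies outside $\mathcal X$, reset all virtual states to $x^+$.

We measure the disagreement among the virtual loops by
$$
s^2=\sum_i\lambda_i\|y_i-y\|^2 .
$$
The following lemma shows that disagreement produces a surplus in the weight update, and that the correction $e$ is controlled by the same quantity.

**Lemma 2.** Suppose Assumptions 1–3 hold, $r\le1$, $4\alpha D^2\le1$, $x(0)\in\mathcal X$, and $\|w(t)\|\le\bar\delta$ for all $t$. Then, at every time, the weights are positive and sum to one, and

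$$
x_i\in\mathcal X,\qquad z=\sum_i\lambda_iz_i\in\mathcal Z. \tag{13}
$$

Moreover, $s\le D$ and, with $c=4\bar aD$,

$$
\tilde\lambda_i\ge\lambda_i\exp\!\Big(\alpha\big[\|y\|^2+(1-4\alpha D^2)s^2-\|y_i\|^2\big]\Big), \tag{14}
$$

$$
\|e\|\le rs+c\alpha s^2+\rho\|y\|. \tag{15}
$$

**Proof.** Suppose $x=\sum_i\lambda_ix_i$ with all $x_i\in\mathcal X$, as holds initially. Then (10) and convexity give (13). In particular, $\sigma\le1/4$, so the new weights are positive and sum to one. By (3), $x^+\in\mathcal X$. Both (12) and the reset preserve $x^+=\sum_i\lambda_i^+x_i^+$, and step 3 ensures $x_i^+\in\mathcal X$. This proves (13) by induction.

Since $y=\sum_i\lambda_iy_i$, we have $\sum_i\lambda_i\|y_i\|^2=\|y\|^2+s^2$, and so $s\le D$. Put
$$
\xi_i=\alpha\big(\|y_i\|^2-\|y\|^2-s^2\big).
$$
Then $\sum_i\lambda_i\xi_i=0$ and $|\xi_i|\le\alpha D^2\le1$. A variance is at most the second moment about any point, so
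$$
\sum_i\lambda_i\xi_i^2\le\alpha^2\sum_i\lambda_i\big(\|y_i\|^2-\|y\|^2\big)^2\le4\alpha^2D^2s^2 .
$$
Let $F=\sum_i\lambda_i\exp(-\xi_i)$. Jensen's inequality and the bound $\exp(-\xi)\le1-\xi+\xi^2$ for $|\xi|\le1$ give
$$
1\le F\le\exp(4\alpha^2D^2s^2).
$$
Since $\tilde\lambda_i=\lambda_i\exp(-\xi_i)/F$, this proves (14).

To prove (15), split the correction as
$$
-e=\sum_i\lambda_ip_i+\sum_i(\tilde\lambda_i-\lambda_i)p_i+\sum_i(\lambda_i^+-\tilde\lambda_i)p_i .
$$
Because $\sum_i\lambda_i(z_i-z)=0$, the first sum equals $\sum_i\lambda_i(\Theta_i-\Theta_{\rm c})(z_i-z)$. By Assumptions 1 and 2, its norm is at most $rs$.

For the second sum, use $F\ge1$ and $|\exp(-\xi)-1|\le2|\xi|$ to obtain
$$
\sum_i\frac{(\tilde\lambda_i-\lambda_i)^2}{\lambda_i}
=\frac1{F^2}\sum_i\lambda_i\big(\exp(-\xi_i)-F\big)^2
\le\sum_i\lambda_i\big(\exp(-\xi_i)-1\big)^2
\le16\alpha^2D^2s^2 .
$$
Also, $\sum_i\lambda_i\|p_i\|^2\le\bar a^2s^2$. By the Cauchy–Schwarz inequality, the second sum has norm at most $c\alpha s^2$.

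Each $p_i$ is a difference of two points of $\mathcal X$, so $\|p_i\|\le2D$. The third sum therefore has norm at most $4D\sigma\le\rho\|y\|$. $\blacksquare$

We can now state the main result.

**Theorem 1.** Suppose Assumptions 1–3 hold. Fix $\mu\in(0,\bar\delta/2]$ and $\varepsilon\in(0,1]$, and let $\Lambda=1+\beta/\mu^2$. There are constants $\alpha,r_0,C>0$, depending only on $(D,\bar a,\gamma_0,\mu,\varepsilon)$, for which the following holds. Suppose

- (a) the radius in (2) satisfies $r\le r_0$;
- (b) $x(0)\in\mathcal X$ and $\|w(t)\|\le\bar\delta$ for all $t$.

Then, for every $\Theta_{\rm o}\in\Sigma$, the system (1) under the controller (10)–(12) has the following properties:

- (i) $z(t)\in\mathcal Z\subseteq\mathcal C$ for all $t$.
- (ii) For every $\delta\in[\mu,\bar\delta-\mu]$ and every window $t_1\le t\le t_2$ on which $\|w(t)\|\le\delta$,
$$
\Big(\eta^\star(\Theta_{\rm o},\delta)-(1+\varepsilon)\Lambda^2r^2\Big)\sum_{t=t_1}^{t_2}\|y(t)\|^2
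\le\sum_{t=t_1}^{t_2}\|w(t)\|^2+C\,n(n+m)\ln\frac1r . \tag{16}
$$
- (iii) If, in addition, $\|w(t)\|\le\delta-2Dr$ on the window, then (16) holds with $\Lambda$ replaced by $1$.
- (iv) If $\sum_t\|w(t)\|^2<\infty$, then $x(t)\to0$.

**Proof.** Let $G=\gamma_0^2+1$ and $\kappa=\alpha\big(4D^2+c(2GD+L)\big)$. Choose $\alpha$ so that

$$
4\alpha D^2\le1,\qquad c\alpha D^2\le\mu/2,\qquad\kappa\le\varepsilon/4. \tag{17}
$$

Recalling that $\rho=r^3$, choose $r_0\le1/2$ so that, for all $r\le r_0$,

$$
8Dr\le\mu,\quad(1+2D)\rho\le Dr,\quad
\Big(4+\frac{4L}{\mu^2}+4\Lambda^2\Big)\rho\le\frac{\varepsilon r^2}2,\quad
4\Lambda^2r^2\le\gamma_0^{-2}. \tag{18}
$$

Part (i) follows from Lemma 2. We prove (ii) and (iii) together, writing $\Lambda'=\Lambda$ for (ii) and $\Lambda'=1$ for (iii). Let $i$ be the cell containing $(\Theta_{\rm o},\delta)$, write $\eta^\star=\eta^\star(\Theta_{\rm o},\delta)$, and fix a time in the window.

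*Step 1: the virtual disturbances.* For every $j$, the update (12) can be written as

$$
x_j^+=\Theta_jz_j+w_j,\qquad w_j=w+(\Theta_{\rm o}-\Theta_j)z+e. \tag{19}
$$

By (15), (17), and (18),
$$
\|w_j\|\le\delta+2Dr+(Dr+\mu/2+D\rho)\le\delta+\mu\le\bar\delta .
$$
Hence $x_j^+\in\mathcal X$ for all $j$, and no reset occurs in the window.

For $j=i$ we have $\|\Theta_{\rm o}-\Theta_i\|\le\rho$ and $\delta\le\delta_i+\rho$. Put $h=rs+2\rho\|y\|$. By (18), $h+\rho\le2Dr$. Therefore
$$
\|w_i\|\le\|w\|+h+c\alpha s^2\le\delta_i+2Dr+\mu/2\le\delta_i+\mu\le D .
$$

*Step 2: dissipation in loop $i$.* Define $\psi(v)=\gamma_i^2v^2+L(v-\delta_i)_+$. On $[0,D]$, this function is increasing and has Lipschitz constant at most $2GD+L$. Lemma 1 applies to (19) and gives
$$
\|y_i\|^2+V_i(x_i^+)-V_i(x_i)\le\psi(\|w\|+h)+(2GD+L)c\alpha s^2 .
$$
Consequently, the quantity
$$
R=\|y\|^2+(1-4\alpha D^2)s^2-\|y_i\|^2-V_i(x_i^+)+V_i(x_i)
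$$
satisfies

$$
R\ge\|y\|^2+(1-\kappa)s^2-\psi(\|w\|+h). \tag{20}
$$

We next bound the second term of $\psi$. We have $\|w\|+h-\delta_i\le\|w\|-\delta+h+\rho$. Thus that term vanishes if $\|w\|\le\delta-2Dr$, which is always the case in (iii). Otherwise, $\mu/2\le\|w\|\le\delta$, and the term is at most
$$
L(h+\rho)\le\frac{2L}\mu\|w\|h+\frac{4L\rho}{\mu^2}\|w\|^2 .
$$
Since $\gamma_i\ge1$ and $\Lambda=1+L/\mu$, in both cases

$$
\psi(\|w\|+h)\le g\,(\|w\|+\Lambda'h)^2,\qquad g=\gamma_i^2+\frac{4L\rho}{\mu^2}. \tag{21}
$$

*Step 3: eliminating the disagreement.* Define
$$
\eta=\frac1g-\frac{\Lambda'^2r^2}{1-\kappa}-4\Lambda'^2\rho .
$$
By (9) and $\gamma^\star\ge1$, we have $1/g\ge\eta^\star-(1+4L/\mu^2)\rho$. By (17), $1/(1-\kappa)\le1+\varepsilon/2$. Using $\eta\le1$ and (18), we obtain

$$
(1-3\rho)\eta\ge\eta-3\rho\ge\eta^\star-(1+\varepsilon)\Lambda'^2r^2\ge\tfrac12\gamma_0^{-2}>0. \tag{22}
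$$

The Cauchy–Schwarz inequality gives
$$
\big(\|w\|+\Lambda'rs+2\Lambda'\rho\|y\|\big)^2
\le\Big(\eta+\frac{\Lambda'^2r^2}{1-\kappa}+4\Lambda'^2\rho\Big)
\Big(\frac{\|w\|^2}\eta+(1-\kappa)s^2+\rho\|y\|^2\Big).
$$
The first factor on the right equals $1/g$. On substituting into (21) and (20), the terms in $s^2$ cancel:

$$
R\ge(1-\rho)\|y\|^2-\|w\|^2/\eta. \tag{23}
$$

*Step 4: a bounded storage function.* Let
$$
\pi=\lambda_i\exp(-\alpha V_i(x_i))\in(0,1],\qquad
\varphi=\frac{\rho\exp(-\alpha\beta)}{2N},\qquad
S=(1-3\rho)\|y\|^2-\frac{\|w\|^2}\eta .
$$
From (11), (14), (23), and $1-\sigma\ge\exp(-2\sigma)$,
$$
\pi^+\ge(1-\sigma)\pi\exp(\alpha R)+\frac\sigma N\exp(-\alpha\beta)
\ge\pi\exp(\alpha S)+2\varphi\alpha\|y\|^2 .
$$
Since $\alpha S\le\alpha\|y\|^2\le1$, we also have $\varphi\exp(\alpha S)\le\varphi+2\varphi\alpha\|y\|^2$. Therefore
$$
\pi^++\varphi\ge(\pi+\varphi)\exp(\alpha S).
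$$
Whatever happened before $t_1$, the quantity $\pi+\varphi$ lies in $[\varphi,2]$. Multiplying over the window gives

$$
\sum_{t=t_1}^{t_2}S(t)\le\frac1\alpha\ln\frac2\varphi=\beta+\frac1\alpha\ln\frac{4N}\rho. \tag{24}
$$

By (8) and $r\le1/2$, the right-hand side is at most $C\,n(n+m)\ln(1/r)$ for a suitable $C$. Multiplying (24) by $\eta\le1$ and using (22) proves (ii) and (iii).

For (iv), a finite-energy disturbance is eventually bounded by $\mu$. Part (ii) with $\delta=\mu$, together with (22), then shows that $\sum_t\|y(t)\|^2<\infty$. Assumption 2 gives $x(t)\to0$. $\blacksquare$

We make two remarks about Theorem 1.

**Remark 2.** The coefficient in (16) is at least $\gamma_0^{-2}/2$, so the corresponding gain is $\gamma^\star(\Theta_{\rm o},\delta)+O(r^2)$. The controller knows neither $\Theta_{\rm o}$ nor $\delta$. Because (16) holds on every window, it recovers the attenuation appropriate to small disturbances after each episode of large ones. This provides, without a forecast, the kind of performance adaptation pursued in [1], [2]. Parts (i)–(iii) hold with the same proof if the system matrices vary within $\Sigma$, provided they equal $\Theta_{\rm o}$ on the window considered.

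**Remark 3.** Theorem 1 describes what is attainable and is not an efficient design method. The bound (8) on the size of the bank is exponential in $n(n+m)$, and the policies come from the dynamic program (7). The offset falls below the $r^2$ term only on windows whose output energy is at least of order $n(n+m)r^{-2}\ln(1/r)$.

## 5. Examples and Lower Bounds

In this section, we show that the loss and the offset in Theorem 1 are both needed. Take
$$
n=m=1,\qquad H=I,\qquad\mathcal C=\mathcal Z=[-6,6]\times[-1,1],\qquad\bar\delta=2 .
$$
Let $\Sigma$ be the disk of radius $r\le1/32$ around $\Theta_{\rm c}=[a\ \ b]$. This is the set consistent with the data $Z=I$, $X^+=\Theta_{\rm c}$, and $\Phi=r^2$.

We consider centers within $1/32$ of $[\tfrac12\ \ 0]$, and the center $[0\ \ 1]$. In both cases, $|\Theta z+w|\le3+\sqrt{37}/16+2<6$, so $\mathcal Z$ is safe. The input $u=0$ shows that Assumption 3 holds with $\gamma_0=3$. We take $\mu=1/2$ and $\delta=3/2$. Disturbances bounded by $3/4$ then meet the amplitude condition in Theorem 1(iii).

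Consider any controller that, from $x(0)=0$, keeps $z(t)\in\mathcal Z$ for all models in $\Sigma$ and all disturbances bounded by $\bar\delta$. We say that it *attains* $(\eta,\Omega)$ on a model if

$$
\eta\sum_{t=0}^T\|y(t)\|^2\le\sum_{t=0}^Tw(t)^2+\Omega \tag{25}
$$

for $x(0)=0$, all $T$, and all disturbances bounded by $3/4$.

**Theorem 2.** In this setting, the following results hold:

- (i) Suppose $\Theta_{\rm c}$ is within $1/32$ of $[\tfrac12\ \ 0]$, and let $\eta_{\rm c}=(1-a)^2+b^2$. There are $\Theta_+,\Theta_-\in\Sigma$ with $\eta^\star(\Theta_\pm,\delta)\ge\eta_{\rm c}+r^2$ such that a controller attaining $(\eta,\Omega)$ on both, for any finite $\Omega$, must have $\eta\le\eta_{\rm c}$.
- (ii) Suppose $\Theta_{\rm c}=[0\ \ 1]$, and let $\Theta_\pm=[\pm r\ \ 1]$. Then $\eta^\star(\Theta_\pm,\delta)\ge1-r^2$. A controller attaining $(\eta,0)$ on both must have $\eta\le1-r+r^2/2$.
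- (iii) In the setting of (ii), a controller attaining $(1-\ell,\Omega)$ on both models, with $r^2\le\ell\le r/200$, must have $\Omega\ge r^2/(30000\,\ell)$.

**Proof.** We use disturbances that make one model imitate another, a familiar device in adaptive control [8], [20].

For (i), take any $[a'\ b']\in\Sigma$ and put $q'=(1-a',-b')$. The gain $K=-b'/(1-a')$ satisfies $|K|\le1/7$ and places the closed-loop pole $p$ in $[0,9/16]$. Hence $|x(t)|\le32/7$ for disturbances bounded by $2$, and the constraints hold. We have
$$
1-p=\frac{\|q'\|^2}{1-a'},\qquad1+K^2=\frac{\|q'\|^2}{(1-a')^2}.
$$
The squared $\ell_2$-gain is $(1+K^2)/(1-p)^2=\|q'\|^{-2}$. Thus $\eta^\star\ge\|q'\|^2$ for this model.

Let $q=(1-a,-b)$, let $\nu$ be a unit vector orthogonal to $q$, and put $\Theta_\pm=\Theta_{\rm c}\pm r\nu^\top$. Then
$$
\eta^\star(\Theta_\pm,\delta)\ge\|q\mp r\nu\|^2=\eta_{\rm c}+r^2 .
$$

Now run the given controller on $\Theta_{\rm c}$ with the constant disturbance $1/2$. The same trajectory arises on $\Theta_\pm$ under $w_\pm=\tfrac12\mp r\nu^\top z$, and $|w_\pm|\le3/4$. Summing the state equation gives $\sum_{t<T}q^\top z(t)=T/2-x(T)$. By the Cauchy–Schwarz inequality,
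$$
\sum_{t<T}(q^\top z(t))^2\ge T/4-6 .
$$
Suppose $\eta>\eta_{\rm c}$, so that also $\eta>r^2$. Average (25) over the two models and use $\|z\|^2=(q^\top z)^2/\eta_{\rm c}+(\nu^\top z)^2$. This gives
$$
\Omega\ge\eta\sum_{t<T}\|z(t)\|^2-\frac T4-r^2\sum_{t<T}(\nu^\top z(t))^2
\ge\frac\eta{\eta_{\rm c}}\Big(\frac T4-6\Big)-\frac T4 .
$$
The right-hand side is unbounded in $T$, a contradiction. This proves (i).

For (ii), the feedback $u=\mp rx$ on $\Theta_\pm$ satisfies the constraints and has squared gain $1+r^2$. Hence $\eta^\star\ge1-r^2$.

If a controller attains $(\eta,0)$ with $\eta>0$, then $u(0)=0$. Apply $w(0)=1/2$, so that $x(1)=1/2$ on either model. Choose $\varsigma\in\{-1,1\}$ with $\varsigma u(1)\ge0$. On the model $[\varsigma r\ \ 1]$, apply $w(1)=\varsigma(1-r)/2$ and zero afterwards. Then $x(2)=u(1)+\varsigma/2$, so $|x(2)|\ge1/2$. Inequality (25) with $T=2$ yields $\eta/2\le\tfrac14+\tfrac14(1-r)^2$. This proves (ii).

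For (iii), fix $T\ge2$. Run the controller on $\Theta_{\rm c}$ with independent disturbances $v(t)=\pm1/2$, each sign having probability $1/2$, for $t<T$. Then $x(t+1)=u(t)+v(t)$. Hence $|x(t)|\le3/2$ and $\mathbb E\,x(t)^2\ge1/4$ for $1\le t\le T$.

The same trajectory arises on $\Theta_\pm$ under the admissible disturbance $w_\pm=v\mp rx$ for $t<T$, with $w_\pm(T)=0$. Let $M=\sum_{t<T}v(t)x(t)$. For each realization, apply (25) to the model whose sign agrees with that of $M$:
$$
\Omega\ge(1-\ell-r^2)\sum_{t=1}^Tx(t)^2-\frac T4+2r|M| .
$$
Taking expectations and using $r^2\le\ell$ gives $\Omega\ge2r\,\mathbb E|M|-\ell T/2$.

The summands of $M$ are conditionally symmetric and bounded by $3/4$. Expanding the second and fourth powers one summand at a time,
$$
\mathbb EM^2\ge\frac{T-1}{16}\ge\frac T{32},\qquad
\mathbb EM^4\le\Big(\frac34\Big)^4\sum_{t<T}(6t+1)\le T^2 .
$$
Hölder's inequality gives $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge\sqrt T/200$. Put $\tau=r/(100\ell)\ge2$ and take $T=\lfloor\tau^2\rfloor\ge3\tau^2/4$. Then
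$$
\Omega\ge\ell\Big(\tau\sqrt T-\frac T2\Big)\ge\frac{\ell T}2\ge\frac{r^2}{30000\,\ell}.\qquad\blacksquare
$$

Part (i) shows that the coefficient $1+\varepsilon$ in Theorem 1(iii) cannot be replaced by any number below $1$. Part (ii) applies to every guarantee whose offset vanishes at $x(0)=0$, which is the form obtained in [1], [3]. Such a guarantee loses at least $r-\tfrac32r^2$ in this example, even if the controller learns online. Part (iii) shows that a loss of $O(r^2)$ can require an offset bounded away from zero. For $n=m=1$, the offset in (16) is therefore of the best possible order up to its logarithmic factor.

**Remark 4.** The quadratic rate can fail without Assumption 2. Take $\Theta_{\rm c}=[\tfrac12\ \ 0]$, $\Theta_\pm=[\tfrac12\ \ {\pm r}]$, and $y=x$. The feedback $u=\mp x/4$ satisfies the constraints and gives $\eta^\star\ge(\tfrac12+\tfrac r4)^2\ge\tfrac14+\tfrac r4$. On the trajectory used in part (i), $x(t)\to1$, while the average of $w_+^2$ and $w_-^2$ is at most $\tfrac14+r^2$. Hence no controller attains $\eta>\tfrac14+r^2$ on both models, and the loss is at least $r/4-r^2$.

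## 6. Conclusions

In this paper, we considered state-feedback control of a linear system within a compact convex safe set, with all states and inputs weighted in the performance output. For small data error $r$, we showed that one controller attains the optimal constrained attenuation of the true system up to $O(r^2)$ and a logarithmic offset. It does so on every time window and over a prescribed interior range of disturbance amplitudes, without a forecast. Scalar examples show that the quadratic loss is unavoidable in general and that removing the offset can make the loss linear. Open problems include a polynomial-time implementation, the exact order of the offset, and comparison with controllers that enlarge the safe set as they learn.

## References

[1] N. Li, I. Kolmanovsky, and H. Chen, "Data-driven predictive control with adaptive disturbance attenuation for constrained systems," arXiv:2403.14935, 2024.

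[2] H. Chen and C. W. Scherer, "Moving horizon $H_\infty$ control with performance adaptation for constrained linear systems," *Automatica*, vol. 42, no. 6, 2006.

[3] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Transactions on Automatic Control*, vol. 67, no. 1, 2022.

[4] D. Q. Mayne, S. V. Raković, R. B. Vinter, and E. C. Kerrigan, "Characterization of the solution to a constrained $H_\infty$ optimal control problem," *Automatica*, vol. 42, no. 3, 2006.

[5] P. J. Goulart, E. C. Kerrigan, and T. Alamo, "Control of constrained discrete-time systems with bounded $\ell_2$ gain," *IEEE Transactions on Automatic Control*, vol. 54, no. 5, 2009.

[6] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, vol. 103, 2019.

[7] Y. Xie, J. Berberich, and F. Allgöwer, "Data-driven min-max MPC for linear systems: Robustness and adaptation," arXiv:2404.19096, 2024.

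[8] G. Vinnicombe, "Examples and counterexamples in finite $L_2$-gain adaptive control," in *International Symposium on Mathematical Theory of Networks and Systems*, 2004.

[9] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," in *Learning for Dynamics and Control*, 2021.

[10] A. Rantzer, "Minimax optimal dual control: The single input case," arXiv:2604.18550, 2026.

[11] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[12] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Advances in Neural Information Processing Systems*, 2019.

[13] M. Simchowitz, K. Singh, and E. Hazan, "Improper learning for non-stochastic control," in *Conference on Learning Theory*, 2020.

[14] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," in *Advances in Neural Information Processing Systems*, 2020.

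[15] Y. Li, S. Das, and N. Li, "Online optimal control with affine constraints," in *AAAI Conference on Artificial Intelligence*, 2021.

[16] M. Bacic, M. Cannon, Y. I. Lee, and B. Kouvaritakis, "General interpolation in MPC and its advantages," *IEEE Transactions on Automatic Control*, vol. 48, no. 6, 2003.

[17] J. Kivinen and M. K. Warmuth, "Averaging expert predictions," in *European Conference on Computational Learning Theory*, 1999.

[18] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, no. 2, 1998.

[19] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Transactions on Automatic Control*, vol. 17, no. 5, 1972.

[20] V. Renganathan, A. Iannelli, and A. Rantzer, "An online learning analysis of minimax adaptive control," arXiv:2307.07268, 2023.
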